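# A dichotomy theorem on solving generalized equilibrium problems beyond the monotone threshold in uniformly smooth Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qu and Cheng studied generalized equilibrium problems for a $\delta$-inverse-strongly monotone mapping $A$ and a bifunction with $f(z,y)+f(y,z)\le\beta\|Az-Ay\|^2$, where $\beta\le\delta$. In this paper, it is determined when the restriction $\beta\le\delta$ is sharp for the existence of solutions and resolvents on bounded sets. In an infinite-dimensional uniformly smooth space $E$, it is sharp if and only if, for every $k$, the dual $E^*$ contains a weakly null sequence any $k$ terms of which are equivalent to an orthonormal system, with a constant independent of $k$. Hence it is sharp in Hilbert space and in $L_p[0,1]$, but in no $\ell_p$ with $p\ne2$ $(1<p<\infty)$. For $1<p<2$, existence in $\ell_p$ holds whenever $\beta<2^{2/p-1}\delta$, and the order $2/p-1$ of this gain is optimal. In contrast, the convergence theorem of Qu and Cheng extends to no $\beta>\delta$ in any nonzero space.

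**MSC:** 47J20, 47H05, 46B06, 46B20

**Keywords:** Equilibrium problem, Inverse-strongly monotone mapping, Resolvent, Kottman constant, Spreading model

## 1. Introduction

Most iterative methods for equilibrium problems rest on the existence theorem of Blum and Oettli [1] for monotone bifunctions. Takahashi and Zembayashi [2] used it to define resolvents in Banach spaces, and Chang et al. [3] added an inverse-strongly monotone mapping to the bifunction. In 2011, Qu and Cheng [4] observed that this mapping can compensate for a lack of monotonicity in the bifunction. Their condition $\beta\le\delta$ ensures that the sum of the two is monotone.

Several existence results go beyond monotonicity. Iusem et al. [5] need no monotonicity in finite dimensions. In Hilbert space, Iusem and Sosa [6] allow a quadratic defect of monotonicity, provided that the regularizing term dominates it. Defects controlled by a compact seminorm appear in the theory of operators of semibounded variation [7,8]. Here the defect is controlled by a mapping that need not be compact, and no regularizing term is required to dominate it.

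Throughout, $E$ is a real uniformly smooth Banach space with duality mapping $J$. Let $C\subset E$ be nonempty, closed and convex. For $A:C\to E^*$ and $f:C\times C\to\mathbb R$, put $\tilde f(z,y)=f(z,y)+\langle y-z,Az\rangle$. The *generalized equilibrium problem* asks for $z\in C$ with

$$\tilde f(z,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

For $r>0$ and $u\in E$, the *resolvent problem* asks for $z\in C$ with

$$\tilde f(z,y)+\frac1r\langle y-z,Jz-Ju\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

Motivated by Lemma 2.3 and Theorem 3.1 of [4], we ask what survives when $\beta>\delta$. Uniqueness of resolvents and convergence of the hybrid method are lost already on a segment. Existence behaves differently. We will characterize the infinite-dimensional uniformly smooth spaces in which, on bounded sets, it persists up to some ratio $\beta/\delta>1$, and we will bound the critical ratio from both sides. Although this ratio is defined through the norm, whether it equals $1$ turns out to depend only on the isomorphism class of $E$.

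## 2. Preliminaries

Since $E$ is uniformly smooth, $E$ is reflexive, $E^*$ is uniformly convex, and $J$ is single-valued, monotone and continuous. For a real sequence $a$, we write $|a|$ for its $\ell_2$-norm, and call $a$ *$k$-sparse* if it has at most $k$ nonzero entries.

**Definition 2.1.** Let $\beta\ge0$ and $\delta>0$. A triple $(C,A,f)$ is a *$(\beta,\delta)$-system* if $C$ is nonempty, bounded, closed and convex, $A$ satisfies

$$\langle z-y,Az-Ay\rangle\ge\delta\|Az-Ay\|^2,\quad\forall z,y\in C,$$

and for all $x,y,z\in C$,

(B$_1$) $f(z,z)=0$;

(B$_2$) $\limsup_{t\downarrow0}f(z+t(x-z),y)\le f(z,y)$;

(B$_3$) $f(z,\cdot)$ is convex and lower semicontinuous;

(B$_4$) $f(z,y)+f(y,z)\le\beta\|Az-Ay\|^2$.

The system is *solvable* if (1.1) has a solution. It is *strongly unsolvable* if there is $c>0$ such that each $z\in C$ admits $y\in C$ with $\tilde f(z,y)\le-c$. The *critical ratio* of $E$ is

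$$\gamma(E)=\sup\{\beta/\delta:\text{ every }(\beta,\delta)\text{-system in }E\text{ is solvable}\}.$$

Conditions (B$_1$)-(B$_4$) are those of [4, Lemma 2.3] without the restriction $\beta\le\delta$. We read condition (C$_1$) of [4] with the square that appears in that lemma. By [1], $\gamma(E)\ge1$.

**Definition 2.2.** Let $X$ be an infinite-dimensional reflexive space.

(1) $d_k(X)$ is the infimum of those $\lambda$ for which some weakly null sequence $\{v_n\}\subset X$ satisfies

$$\lambda^{-1}|a|\le\Big\|\sum_na_nv_n\Big\|\le|a|\quad\text{for all }k\text{-sparse }a.\tag{2.1}$$

(2) The *Kottman constant* (see [9]) is $K(X)=\sup\{\inf_{i\ne j}\|x_i-x_j\|:\{x_i\}\subset X,\ \|x_i\|\le1\}$.

**Remark 2.1.** The following facts will be used.

(i) $(C,A,f)$ is a $(\beta,\delta)$-system if and only if $(C,\delta A,\delta f)$ is a $(\beta/\delta,1)$-system. So we may take $\delta=1$. In that case $A$ is nonexpansive, $\tilde f$ satisfies (B$_1$)-(B$_3$), and

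$$\tilde f(z,y)+\tilde f(y,z)\le\beta\|Az-Ay\|^2-\langle z-y,Az-Ay\rangle\le\beta\|z-y\|^2.\tag{2.2}$$

(ii) Adding $r^{-1}\langle y-z,Jz-Ju\rangle$ to $f$ produces another $(\beta,\delta)$-system. Hence, if all $(\beta,\delta)$-systems are solvable, then (1.2) has a solution for each of them and for all $r$ and $u$.

(iii) If a system is strongly unsolvable and $R=\sup_{z\in C}\|z\|$, then (1.2) has no solution for $u\in C$ and $r>4R^2/c$.

(iv) Every normalized weakly null sequence has a basic subsequence with basis constant at most $2$. In $\ell_q$, $1<q<\infty$, the subsequence can be chosen $(1+\varepsilon)$-equivalent to the unit vector basis (see [10]). Thus $1\le d_k(X)\le4k$ and $d_k(\ell_q)=k^{|1/2-1/q|}$. Also $K(\ell_q)=2^{1/q}$ (see [9]).

The first example disposes of uniqueness and convergence.

**Example 2.1.** Let $\beta>\delta$, $\Lambda=(\beta-\delta)/\delta^2$, $\|e\|=1$ and $C=\{te:|t|\le1\}$. Put

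$$A(te)=\delta^{-1}tJe,\qquad f(te,se)=-\beta\delta^{-2}t(s-t).$$

This is a $(\beta,\delta)$-system with $\tilde f(te,se)=-\Lambda t(s-t)$. For $r=1/\Lambda$ and $u=0$, every point of $C$ solves (1.2). For $r=1/(2\Lambda)$, $x\in C$ and $u=x/2$, the only solution is $x$.

Let $E$ be as in [4, Theorem 3.1], and run the iteration of that theorem with $N=1$, $r_{1,n}=1/(2\Lambda)$, $S_i=0$, $l_n=1$ and $\alpha_{n,i}=2^{-i-1}$. Then $u_{0,n}=x_n/2$ and $u_{1,n}=x_n$, so $H_n=W_n=C$ and $x_n=x_0$ for all $n$. However, the only common solution is $0$.

If $C$ is replaced by the line $\mathbb Re$, then (1.2) has no solution for $r=1/\Lambda$ and $u=e$. This is why Definition 2.1 requires $C$ to be bounded.

The next lemma is the usual argument of Minty and Fan, with a quadratic error.

**Lemma 2.1.** *Let $(C,A,f)$ be a $(\beta,1)$-system, and let $D\subset C$ be nonempty and convex.*

(1) *If $z\in D$ and $\tilde f(y,z)\le2\beta\|y-z\|^2$ for all $y\in D$, then $\tilde f(z,y)\ge0$ for all $y\in D$.*

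(2) *If $D$ is compact, then such a point $z$ exists.*

*Proof.* (1) For $y_t=z+t(y-z)$ and $0<t<1$,

$$0\le t\tilde f(y_t,y)+(1-t)\tilde f(y_t,z)\le t\tilde f(y_t,y)+2\beta t^2\|y-z\|^2.$$

Divide by $t$ and apply (B$_2$).

(2) The sets $\Gamma(y)=\{z\in D:\tilde f(y,z)\le2\beta\|y-z\|^2\}$ are compact. For a convex combination $z=\sum t_iy_i$ of points of $D$, (B$_3$) and (2.2) give

$$\sum_it_i\tilde f(y_i,z)\le\frac\beta2\sum_{i,j}t_it_j\|y_i-y_j\|^2\le2\beta\sum_it_i\|y_i-z\|^2.$$

So $z\in\bigcup_i\Gamma(y_i)$. By Fan's KKM lemma [11], the sets $\Gamma(y)$ have a common point. □

In particular, $\gamma(E)=\infty$ when $\dim E<\infty$.

**Lemma 2.2.** *Suppose that a $(\beta,1)$-system is not solvable, and let $\eta>0$. Then there exist $m>0$, $z\in C$ and $\{z_i\}_{i=1}^\infty\subset C$ such that*

$$|\langle z_i-z_j,Az_i-Az_j\rangle-2m|\le\eta m,\quad\forall i\ne j,\tag{2.3}$$

$$\tilde f(z_i,y)\ge-\eta m,\quad\forall i,\ \forall y\in\operatorname{conv}\{z_j\},\tag{2.4}$$

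$$\|Az_i-Az\|^2\le(1+\eta)m,\quad\forall i.\tag{2.5}$$

*Proof.* The proof has two steps.

**Step 1.** Find $z$ and $m$.

For each finite-dimensional subspace $M$ meeting $C$, Lemma 2.1 gives $z_M\in C\cap M$ with $\tilde f(z_M,\cdot)\ge0$ on $C\cap M$. Order these subspaces by inclusion. Pass to a subnet $z_\alpha=z_{M_\alpha}$ such that

$$z_\alpha\rightharpoonup z,\qquad Az_\alpha\rightharpoonup w,\qquad\langle z_\alpha-z,Az_\alpha-w\rangle\to m.$$

Then

$$\|Az_\alpha-Az\|^2\le\langle z_\alpha-z,Az_\alpha-Az\rangle\to m.\tag{2.6}$$

Suppose that $m=0$, so that $Az_\alpha\to Az$. Each $y\in C$ eventually lies in $M_\alpha$, and then $\tilde f(y,z_\alpha)\le\beta\|Ay-Az_\alpha\|^2$ by (2.2). Weak lower semicontinuity gives $\tilde f(y,z)\le\beta\|y-z\|^2$. By Lemma 2.1(1), $z$ solves (1.1), a contradiction. Hence $m>0$.

**Step 2.** Select $z_n=z_{\alpha_n}$ by induction.

Once $z_i$ has been chosen, the set $\{y\in C:\tilde f(z_i,y)\le-\eta m\}$ is convex, weakly compact and disjoint from $M_{\alpha_i}$. So some $g_i\in E^*$ vanishes on $M_{\alpha_i}$ and is at least $1$ on this set.

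Choose $\alpha_n$ so that $M_{\alpha_n}$ contains $z,z_1,\dots,z_{n-1}$, (2.5) holds for $z_n$, and

$$|\langle z_n-z,Az_n-w\rangle-m|\le\eta m/4.$$

Require also, for each $i<n$, that

$$|\langle z_i-z,Az_n-w\rangle|\le\eta m/4,\quad|\langle z_n-z,Az_i-w\rangle|\le\eta m/4,\quad\langle z_n,g_i\rangle<1.$$

This is possible by Step 1 and because $\langle z,g_i\rangle=0$. Expanding the pairing gives (2.3). Moreover, $\langle z_j,g_i\rangle<1$ for all $i$ and $j$. Thus $g_i<1$ on $\operatorname{conv}\{z_j\}$, which gives (2.4). □

The following lemma shows that, when $\beta$ is close to $1$, such points force Euclidean geometry in $E^*$.

**Lemma 2.3.** *For every $n\ge2$ and $\varepsilon>0$ there is $\eta\in(0,1)$ with the following property. If $(C,A,f)$ is a $(1+\eta,1)$-system in $E$, $m>0$, and $z_1,\dots,z_n\in C$ satisfy (2.3) and (2.4), then*

$$(1-\varepsilon)|h|\le m^{-1/2}\Big\|\sum_{i=1}^nh_iAz_i\Big\|\le(1+\varepsilon)|h|\quad\text{whenever }\sum_{i=1}^nh_i=0.\tag{2.7}$$

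*Proof.* Suppose that there is a sequence of counterexamples with $\eta\to0$. We suppress its index. Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^n$, with vertices $\xi_1,\dots,\xi_n$. Let $\Sigma_0$ consist of the vertices and the relative interior of $\Sigma$. For $t,s\in\Sigma$, put $y_t=\sum t_iz_i$ and

$$u(t)=\frac{Ay_t-Az_1}{\sqrt m},\quad D(t,s)=\frac{\langle y_t-y_s,Ay_t-Ay_s\rangle}m,\quad G(t,s)=\frac{\tilde f(y_t,y_s)}m.$$

Inverse-strong monotonicity and (2.2) yield

$$0\le D(t,s)-\|u(t)-u(s)\|^2\le\eta\|u(t)-u(s)\|^2-G(t,s)-G(s,t).\tag{2.8}$$

**Step 1.** Show that $D(t,s)-\|u(t)-u(s)\|^2\to0$ for $t,s\in\Sigma_0$.

By (2.3), $D(\xi_i,\xi_j)\le3$. Since $\sum_it_i(y_t-z_i)=0$, we have

$$\sum_it_iD(t,\xi_i)=\frac12\sum_{i,j}t_it_jD(\xi_i,\xi_j)\le\frac32.$$

So each $u(t)$ is within $\sqrt{3/2}$ of some $u(\xi_i)$, and $u(\Sigma)$ has diameter at most $5$.

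By (2.4), $G(\xi_i,t)\ge-\eta$, and hence $G(t,\xi_i)\le26\eta$ by (2.8). Convexity gives $G\le26\eta$ on $\Sigma\times\Sigma$. If $\tau=\min_it_i>0$, then for any $s\in\Sigma$ we can write $t=\tau s+(1-\tau)s'$ with $s'\in\Sigma$. Therefore

$$0=G(t,t)\le\tau G(t,s)+26\eta.$$

Thus $\liminf G(t,s)\ge0$ for $t\in\Sigma_0$, and the claim follows from (2.8).

Now pass to the limit along a free ultrafilter. We obtain a map $u$ from $\Sigma$ into an ultrapower of $E^*$, and the limit of $D$ on $\Sigma_0\times\Sigma_0$ is $\|u(t)-u(s)\|^2$. The ultrapower is strictly convex because $E^*$ is uniformly convex.

**Step 2.** Show that the limit $u$ agrees on $\Sigma_0$ with an affine map.

Let $t,s$ and $p=(1-\kappa)t+\kappa s$ belong to $\Sigma_0$, where $0<\kappa<1$. Directly from the definition,

$$\frac{D(t,p)}\kappa+\frac{D(p,s)}{1-\kappa}=D(t,s).$$

Put $a=\|u(t)-u(p)\|$, $b=\|u(p)-u(s)\|$ and $d=\|u(t)-u(s)\|$. In the limit,

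$$\frac{a^2}\kappa+\frac{b^2}{1-\kappa}=d^2\le(a+b)^2\le\frac{a^2}\kappa+\frac{b^2}{1-\kappa}.$$

Equality forces $a=\kappa d$ and $b=(1-\kappa)d$. By strict convexity, $u(p)=(1-\kappa)u(t)+\kappa u(s)$. Hence $u$ is affine on the relative interior of $\Sigma$. Segments from an interior point to the vertices show that the same affine formula holds at the vertices.

**Step 3.** Show that $Q(h):=\|\sum h_iu(\xi_i)\|^2$ equals $|h|^2$ when $\sum h_i=0$.

If $t^1+t^3=t^2+t^4$, then

$$D(t^1,t^3)+D(t^2,t^4)=D(t^1,t^2)+D(t^2,t^3)+D(t^3,t^4)+D(t^4,t^1),$$

because the vectors paired with each $Ay_{t^i}$ on the two sides agree. Apply this to $t+h$, $t+h'$, $t-h$, $t-h'$, where $t$ is interior and $h,h'$ are small with zero sum. Steps 1 and 2 give

$$2Q(h)+2Q(h')=Q(h+h')+Q(h-h').$$

By homogeneity and the Jordan-von Neumann theorem, $Q$ is a quadratic form. By (2.3), $Q(\xi_i-\xi_j)=2$ for $i\ne j$. Consequently,

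$$Q(h)=-\frac12\sum_{i,j}h_ih_jQ(\xi_i-\xi_j)=|h|^2.$$

The seminorms $h\mapsto\|\sum h_iu(\xi_i)\|$ of the counterexamples are equi-Lipschitz. So their convergence along the ultrafilter is uniform on the unit sphere, and some counterexample satisfies (2.7). This is a contradiction. □

A norm $N$ on the space $c_{00}$ of finitely supported sequences is *spreading* if it is unchanged by inserting zeros. For $0\ne b\in\mathbb R^l$, put $N^b(a)=N(a_1b,a_2b,\dots)$. We use Krivine's theorem in Lemberg's form ([12,13]; see also [14]): *if $N$ is spreading and invariant under changes of signs, then for some $p\in[1,\infty]$ the $\ell_p$-norm is a pointwise limit of norms $N^b$.* The next lemma is a routine consequence.

**Lemma 2.4.** *If $\sup_kd_k(X)<\infty$, then $d_k(X)=1$ for all $k$.*

*Proof.* Call a norm $N$ on $c_{00}$ *attainable* if, for every $k$ and $\varepsilon>0$, some weakly null sequence $\{v_n\}\subset X$ satisfies

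$$\Big|\,\Big\|\sum_{i=1}^ka_iv_{n_i}\Big\|-N(a)\Big|\le\varepsilon|a|,\quad\forall a\in\mathbb R^k,\ \forall n_1<\dots<n_k.$$

Attainable norms are spreading. If $N$ is attainable, then so is $N^b$, as one sees by blocking $\{v_n\}$. A norm that is a pointwise limit of attainable norms is attainable, since the convergence is uniform on the unit sphere of each $\mathbb R^k$.

Let $\lambda>\sup_kd_k(X)$. For each $k$, take a sequence satisfying (2.1) and pass to a subsequence generating a spreading model [15]. A pointwise cluster point of these models, as $k\to\infty$, is an attainable norm $N$ with $\lambda^{-1}|a|\le N(a)\le|a|$.

Let $b_l=l^{-1/2}(1,-1,1,\dots)\in\mathbb R^l$. Deleting the first entry of $-b_l$ and appending one entry gives $b_l$. Hence changing the sign of $a_i$ changes $N^{b_l}(a)$ by at most $2|a_i|l^{-1/2}$. A cluster point $N_1$ of the norms $N^{b_l}$ is therefore attainable and sign-invariant, and it satisfies the same bounds as $N$.

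By Krivine's theorem, some $\ell_p$-norm is a limit of norms $N_1^b$, and so is attainable. Each $N_1^b$ lies between $\lambda^{-1}|b||a|$ and $|b||a|$, which forces $p=2$. Thus $d_k(X)=1$ for all $k$. □

Let $\Delta=\{x\in\ell_1:x_n\ge0,\ \sum x_n\le1\}$. For sequences we write $\langle x,y\rangle=\sum x_ny_n$.

**Lemma 2.5.** *There exist an absolute constant $L\ge1$ and mappings $T:\Delta\to\Delta$ and $V:\Delta\to\ell_1$ such that, for all $x,y\in\Delta$,*

$$\|Vx\|_1\le L,\qquad\|Vx-Vy\|_1\le L\|x-y\|_\infty,\qquad\langle x-Tx,Vx\rangle\ge1.$$

*Proof.* Lin and Sternfeld [16] proved that every convex subset of a normed space that is not totally bounded has a Lipschitz self-mapping with positive minimal displacement. Applied to $\Delta\subset c_0$, this gives $T$, Lipschitz for $\|\cdot\|_\infty$, and $c>0$ with $\|x-Tx\|_\infty\ge2c$ on $\Delta$. For $w=x-Tx$, put

$$(Vx)_n=c^{-2}\operatorname{sgn}(w_n)(|w_n|-c)_+.$$

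Since $\|w\|_1\le2$, the vector $Vx$ has at most $2/c$ nonzero entries. This gives the first two estimates. All terms of $\langle w,Vx\rangle$ are nonnegative, and the term with the largest $|w_n|$ is at least $2$. □

## 3. Dichotomy theorem

In this section, $E$ is an infinite-dimensional uniformly smooth Banach space, and $L$ is the constant of Lemma 2.5.

**Theorem 3.1.** *The following conclusions hold.*

(1) *If $\beta<2\delta/K(E^*)^2$, then every $(\beta,\delta)$-system in $E$ is solvable.*

(2) *If $k\ge8L$ and $\beta>(1+16L/k)\,d_k(E^*)^2\,\delta$, then there is a strongly unsolvable $(\beta,\delta)$-system in $E$, with $f$ Lipschitz continuous and affine in its second variable.*

(3) *If $\sup_kd_k(E^*)<\infty$, then a system as in (2) exists for every $\beta>\delta$, and so $\gamma(E)=1$.*

(4) *If $\sup_kd_k(E^*)=\infty$, then $\gamma(E)>1$.*

*Proof.* We take $\delta=1$ and proceed in six steps.

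**Step 1.** Prove (1).

Suppose that a $(\beta,1)$-system is not solvable, and apply Lemma 2.2. By (2.2)-(2.4),

$$\beta\|Az_i-Az_j\|^2\ge(2-3\eta)m,\quad\forall i\ne j.$$

By (2.5), all the points $Az_i$ lie in a ball of radius $\sqrt{(1+\eta)m}$. Hence $\beta(1+\eta)K(E^*)^2\ge2-3\eta$. Letting $\eta\to0$ gives $\beta\ge2/K(E^*)^2$.

**Step 2.** Construct $C$ and $A$ for (2).

Choose $\lambda>d_k(E^*)$ with $(1+16L/k)\lambda^2\le\beta$, and a weakly null sequence $\{v_n\}\subset E^*$ satisfying (2.1). Passing to a subsequence, we may assume that it is basic. By the Hahn-Banach theorem and reflexivity, there are $R>0$ and $e_n\in E$ with $\|e_n\|\le R$ and $\langle e_n,v_j\rangle=\delta_{nj}$. Put

$$\hat z=(\langle z,v_n\rangle)_{n\ge1},\qquad C=\{z\in E:\|z\|\le R,\ \hat z\in\Delta\}.$$

The set $C$ is bounded, closed and convex, and $\|\hat z-\hat y\|_\infty\le\|z-y\|$. Every $x\in\Delta$ equals $\hat z$ for the point $z=\sum x_ne_n$ of $C$.

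Let $t=8/k$, so that $tL\le1$. Split $x\in\Delta$ as $x=\sigma(x)+\tau(x)$, where

$$\sigma(x)_n=(x_n-t/4)_+,\qquad\tau(x)_n=\min\{x_n,t/4\}.$$

Then $\sigma(x)\in\Delta$ has at most $k/2$ nonzero entries. Define

$$Az=\sum_n\sigma(\hat z)_nv_n.$$

For $z,y\in C$, write $a=\sigma(\hat z)-\sigma(\hat y)$ and $b=\tau(\hat z)-\tau(\hat y)$. Then $a$ is $k$-sparse and $a_nb_n\ge0$ for all $n$. By (2.1),

$$\langle z-y,Az-Ay\rangle=\langle a+b,a\rangle\ge|a|^2\ge\|Az-Ay\|^2\ge\lambda^{-2}|a|^2.\tag{3.1}$$

In particular, $A$ is $1$-inverse-strongly monotone.

**Step 3.** Construct $f$.

Put

$$f(z,y)=\langle\hat y-\hat z,P\hat z\rangle,\qquad Px=\tau(x)-\sigma(x)+tV\sigma(x).$$

The mapping $P$ is bounded in $\ell_1$ and Lipschitz for $\|\cdot\|_\infty$. So $f$ is Lipschitz continuous and affine in $y$, and (B$_1$)-(B$_3$) hold. By Lemma 2.5 and (3.1),

$$\begin{aligned}f(z,y)+f(y,z)&=\langle a+b,a-b\rangle-t\langle a+b,V\sigma(\hat z)-V\sigma(\hat y)\rangle\\&\le|a|^2-|b|^2+tL(|a|+|b|)|a|\\&\le(1+tL+t^2L^2/4)|a|^2\\&\le(1+2tL)\lambda^2\|Az-Ay\|^2\le\beta\|Az-Ay\|^2.\end{aligned}$$

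Thus $(C,A,f)$ is a $(\beta,1)$-system.

**Step 4.** Show that this system is strongly unsolvable.

Fix $z\in C$, and abbreviate $\sigma=\sigma(\hat z)$ and $\tau=\tau(\hat z)$. Then $\tilde f(z,y)=\langle\hat y-\hat z,\tau+tV\sigma\rangle$. Choose $y\in C$ with $\hat y=T\sigma$. Since $0\le\tau_n\le t/4$,

$$\tilde f(z,y)=\langle\hat y-\hat z,\tau\rangle+t\langle T\sigma-\sigma,V\sigma\rangle-t\langle\tau,V\sigma\rangle\le\frac t4-t+\frac{t^2L}4\le-\frac t2.$$

This proves (2).

**Step 5.** Prove (3).

By Lemma 2.4, $d_k(E^*)=1$ for all $k$. Given $\beta>1$, apply (2) with $k$ large.

**Step 6.** Prove (4).

Fix $k$ with $d_k(E^*)>1$, and $\varepsilon\in(0,1)$ with $(1+\varepsilon)/(1-\varepsilon)<d_k(E^*)$. Take $\eta$ from Lemma 2.3 with $n=2k$. Suppose that some $(1+\eta,1)$-system is not solvable, and let $m$ and $\{z_i\}$ be given by Lemma 2.2. After passing to a subsequence, $\{Az_i\}$ converges weakly. Hence the sequence

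$$v_i=\frac{Az_{2i}-Az_{2i-1}}{(1+\varepsilon)\sqrt{2m}}$$

is weakly null. Lemma 2.3 applies to any $2k$ of the points $z_i$. It shows that $\{v_i\}$ satisfies (2.1) with $\lambda=(1+\varepsilon)/(1-\varepsilon)$, contrary to the choice of $\varepsilon$. Therefore $\gamma(E)\ge1+\eta$. □

By Remark 2.1(ii) and (iii), the same dichotomy governs the resolvent problem. In case (4), problem (1.2) has a solution for all $r$ and $u$ whenever $\beta<\gamma(E)\delta$. In case (3), it can fail to have one for every $\beta>\delta$.

**Corollary 3.1.** *Among infinite-dimensional uniformly smooth spaces, the property $\gamma(E)=1$ is invariant under isomorphisms. Moreover,*

(1) *$\gamma(E)=1$ if $E$ has a quotient isomorphic to $\ell_2$, in particular for Hilbert spaces and for $L_p[0,1]$, $1<p<\infty$;*

(2) *$\gamma(E)>1$ if $E$ is isomorphic to $\ell_p$, $1<p<\infty$, $p\ne2$;*

(3) *$\gamma(E)$ is bounded above by an absolute constant.*

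*Proof.* Boundedness of $\{d_k(E^*)\}$ is an isomorphic invariant. It holds if $E^*$ contains an isomorphic copy of $\ell_2$, which for $L_p[0,1]$ is Khintchine's inequality. It fails for $\ell_q$, $q\ne2$, by Remark 2.1(iv). For (3), take $k=\lceil8L\rceil$ in Theorem 3.1(2) and use $d_k\le4k$. □

For $1<p<2$, the order of the gain can be identified.

**Corollary 3.2.** *Let $1<p<2$ and $\theta=2/p-1$. Then*

$$1+\theta\ln2\le2^\theta\le\gamma(\ell_p)\le1+(1+L)\theta.$$

*Proof.* Let $q=p/(p-1)$, so that $\theta=1-2/q$. The lower bound is Theorem 3.1(1) with $K(\ell_q)=2^{1/q}$.

For the upper bound, take $C=\Delta\subset\ell_p$ and $Az=z\in\ell_q$. Then $A$ is $1$-inverse-strongly monotone, since $|h|\ge\|h\|_q$. With powers taken coordinatewise, put

$$f(z,y)=\langle y-z,\theta Vz-z^{1+\theta}\rangle.$$

As in Step 3, (B$_1$)-(B$_3$) hold. Let $h=z-y$ and $x(s)=y+sh\in\Delta$. Hölder's inequality with exponents $1/\theta$ and $q/2$ gives

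$$\langle h,z^{1+\theta}-y^{1+\theta}\rangle=(1+\theta)\int_0^1\sum_nx_n(s)^\theta h_n^2\,ds\le(1+\theta)\|h\|_q^2.$$

So (B$_4$) holds with $\beta=1+(1+L)\theta$. Finally, $0\le x-x^{1+\theta}\le\theta x\ln(1/x)\le\theta/2$ for $0<x\le1$. Therefore

$$\tilde f(z,Tz)=\langle Tz-z,z-z^{1+\theta}\rangle+\theta\langle Tz-z,Vz\rangle\le-\theta/2,$$

and the system is strongly unsolvable. □

The exact value of $\gamma(\ell_p)$, $p\ne2$, is not determined here. For $p>2$, the proof of $\gamma(\ell_p)>1$ gives no explicit bound.

In Hilbert space, the bifunction in (1.2) is strongly monotone when $\beta>\delta$ and $r<\delta^2/(\beta-\delta)$, so small parameters restore existence (compare [6]). The last corollary shows that they do not in $L_p$ with $p>2$.

**Corollary 3.3.** *Let $E=L_p[0,1]$, $2<p<\infty$. For every $\beta>\delta$ and every $r>0$, there exist a $(\beta,\delta)$-system and $u\in E$ for which (1.2) has no solution.*

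*Proof.* Take a strongly unsolvable $(\beta,\delta)$-system $(C,A,f)$ in $L_p[1/2,1]$, with constant $c$ and $R=\sup_{z\in C}\|z\|$. Extend all functions by zero, and let $u$ be a unit vector supported in $[0,1/2]$. For $\rho>0$, define a $(\beta,\delta)$-system on $u+\rho C$ by

$$A_\rho(u+\rho z)=\rho Az,\qquad f_\rho(u+\rho z,u+\rho y)=\rho^2f(z,y).$$

It is strongly unsolvable with constant $c\rho^2$.

We have $Jx=\|x\|^{2-p}|x|^{p-2}x$ and $\|u+\rho z\|\ge1$. So the restriction of $J(u+\rho z)-Ju$ to $[1/2,1]$ has norm at most $(\rho R)^{p-1}$. The last term of (1.2) is thus at most $2(\rho R)^p/r$, which is less than $c\rho^2$ for small $\rho$. □
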